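# Instance Optimality and an Entropy Threshold for Differentially Private Markov Chain State Trajectories

Claude

*Autonomous unpublished manuscript*

## Abstract

Services that rely on a user's location, credit rating, or browsing activity often need the current state of a Markov chain in real time. Several mechanisms release such states with differential privacy, but the best achievable accuracy has not been known. We characterize it for every finite Markov chain under word adjacency, which protects an arbitrary change to any one state.

First, we give a $32\epsilon$-private online mechanism whose expected number of errors is at most 156 times that of any $\epsilon$-private mechanism. This holds even against a competitor that receives a fresh privacy budget at every time step. Second, for chains too unpredictable to be tracked exactly, we give a $3\epsilon$-private mechanism whose log loss is within a constant factor of the $\epsilon$-private optimum, up to $O(1+\epsilon)$ nats per step. Third, we prove a sharp threshold. Consider any family of chains whose nonzero transition probabilities are bounded away from 0 and 1, and let $h$ be the worst-case growth rate of the entropy of the state. Tracking with error independent of the chain and the horizon is possible if $\epsilon>h$ and impossible if $\epsilon<h$.

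## 1 Introduction

Markov chains describe how vehicles move through cities, how credit ratings change, and how users move between web pages. The current state of such a chain is valuable to a service and sensitive to the user who produced it. Chen et al. (2023) and Benvenuti and Hale (2026) therefore designed *online* differentially private mechanisms, which output a private state at each time step.

Those works analyze particular mechanisms and give no lower bounds. It is thus unclear how much of their error privacy requires. The question has already affected the choice of privacy definition. Benvenuti and Hale calibrate a mechanism to word adjacency, find that its noise grows with the diameter of the state space, and adopt a different adjacency relation as a result.

In this paper we determine what word adjacency permits. The answer resembles a queue. The chain produces surprise as it moves, and a private mechanism can remove at most $\epsilon$ nats of surprise per step. The resulting backlog is an explicit function of the trajectory. We show that it lower bounds the loss of every mechanism, and we construct online mechanisms that match it. In particular, dependence on the diameter can be avoided when $\epsilon$ exceeds an entropy growth rate, and cannot be avoided when $\epsilon$ is below that rate.

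The main difficulty is that a single state may have only a small influence on the output. Many states must be pooled before anything reliable is released, and the chain keeps moving in the meantime. Our mechanisms use the transition probabilities to make different states in a time window support the same conclusion.

Our contributions are these:

- We lower bound the error probability and the log loss of every private mechanism, for every chain (Theorem 1).
- We match both bounds online, up to universal constant factors in accuracy and privacy and an additive term for log loss (Mechanisms 1 and 2, Theorems 2 and 3).
- We give a selection rule for nearly nested sets that avoids the exponential mechanism's factor of two in privacy (Lemma 2).
- We identify the exact privacy level at which bounded tracking error becomes possible (Theorem 4).

### 1.1 Related work

The closest works are Chen et al. (2023), whose adjacency relation and error count we use, and Benvenuti and Hale (2026), whose shortest-path error we use in Theorem 4. Both online mechanisms randomize the current state given the previous output. We differ by pooling states over time and by comparing against all private mechanisms. Benvenuti, Rao, and Hale (2026) improve the offline mechanism of Chen et al., whereas our results concern online release. Le Ny and Pappas (2014) study private filtering of numerical signals.

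Word adjacency is event-level privacy under continual observation (Dwork et al., 2010). In that model, continual release can be polynomially less accurate than a single release (Jain et al., 2023). Theorems 2 and 3 show that, after a constant increase in $\epsilon$, there is no such gap for the state of a Markov chain. The two-state case is related to private change-point detection (Cummings et al., 2018).

Theorem 4 is a privacy counterpart of the data-rate theorems of networked control (Tatikonda and Mitter, 2004; Nair and Evans, 2004; Sahai and Mitter, 2006). Its impossibility half is essentially the known fact that $n$ records leak $O(\epsilon n)$ nats (McGregor et al., 2010). The new content is that exactly $\epsilon$ nats per step can be extracted from a moving state. We also borrow the queue formula of Lindley (1952), the error-event decomposition of Viterbi (1967), and the Laplace and exponential mechanisms (Dwork et al., 2006; McSherry and Talwar, 2007).

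### 1.2 Notation

Logarithms are natural, $H$ is Shannon entropy, and distributions are row vectors. The point mass at $z$ is $\mathbf 1_z$. For a distribution $\mu$ we write $\langle\mu,f\rangle=\sum_z\mu(z)f(z)$. The symbol $\perp$ means that nothing was selected.

## 2 Background and Problem Statements

### 2.1 Markov Chains

Let $(X_t)$ be a Markov chain on $\mathcal S$ with a public transition matrix $P$ and a public initial state $x_0$. A private initial state is covered by adding an auxiliary state $x_0$ whose row is the initial distribution. The set $\mathcal S$ is finite, except that Theorem 4 also allows countable sets. We make no ergodicity or mixing assumption.

We regard the chain as resting at $x_0$ before time 0. For a word $x=x_1x_2\cdots$ and times $s\le t$ with $t\geq1$, set
$$P_{s,t}=P^{\,t-\max\{s,0\}},\qquad \pi_{s,t}=P_{s,t}(x_s,x_t).$$
Thus $\pi_{s,t}$ is the probability of the present state given the state at time $s$. Following Benvenuti and Hale (2026), $G(i,j)$ is the shortest-path distance from $i$ to $j$ under the edge weights $-\log P(\cdot,\cdot)$.

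### 2.2 Differential Privacy

**Definition 1 (Word differential privacy; Chen et al., 2023).** A randomized map $\mathcal M$ on $\mathcal S^n$ is *$\epsilon$-private* if $\mathbb P(\mathcal M(x)\in E)\le e^\epsilon\,\mathbb P(\mathcal M(x')\in E)$ for every event $E$ and all words $x,x'$ that differ in one position.

An *online* mechanism computes its output $Y_t$ from $x_1,\dots,x_t$ and its own randomness. It is $\epsilon$-private if $(Y_1,\dots,Y_n)$ is $\epsilon$-private for every $n$.

**Remark 1.** Words that differ in $b$ positions are protected at level $b\epsilon$. Benvenuti and Hale call words adjacent when their symmetrized $G$-distances sum to at most $\rho$. If distinct states have symmetrized distance at least $g>0$, then Definition 1 implies their notion at level $\epsilon\rho/g$. Our lower bounds concern Definition 1 only.

We measure accuracy against the best single release:
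$$\mathrm{err}_t(\epsilon)=\inf\ \mathbb P(Y\ne X_t),\qquad \mathrm{loss}_t(\epsilon)=\inf\ \mathbb E[-\log q(X_t)].$$
The infima are over all $\epsilon$-private maps of $x_1\cdots x_t$ that output a state $Y$ or a distribution $q$, respectively. Each $t$ may use a different map with its own budget. The sums of these quantities over $t$ therefore lower bound the total error and total loss of every $\epsilon$-private online mechanism.

### 2.3 Problem Statements

**Problem 1.** For a given chain, lower bound $\mathrm{err}_t(\epsilon)$ and $\mathrm{loss}_t(\epsilon)$ in terms of $P$.

**Problem 2.** Design an online mechanism that matches the error bound for every chain.

**Problem 3.** Do the same for log loss, which remains informative when the exact state can rarely be identified.

**Problem 4.** Find the privacy levels at which the error $G(Y_t,X_t)$ can be bounded independently of the size of the chain.

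## 3 Forecast-Based Mechanism Design

This section addresses Problems 1 and 2. All proofs are in Appendix B.

### 3.1 Lower Bounds

**Definition 2 (Backlog and error index).** The *backlog* of a word at rate $r$ is
$$W_t^r=\max_{0\le s\le t}\big[-\log\pi_{s,t}-r(t-s)\big]\ \ge 0 .$$
Given $\epsilon>0$, let $m=\lceil1/\epsilon\rceil$ and
$$\Gamma_{s,t}=e^{-\epsilon(t-s)}\,\frac{1-\pi_{s,t}}{\pi_{s,t}} .$$
A time $t$ is *calm* if $\Gamma_{s,t}\le1/9$ for all $s\le t$. The *error index* is $B_t=\Gamma_{t-m,t}$ if $t$ is calm, and $B_t=1$ otherwise.

An observer who knows the past up to time $s$ cannot use a private output to reduce the odds against the true state below $\Gamma_{s,t}$. The next theorem applies this observation to all $s$ at once.

**Theorem 1 (Solution to Problem 1).** For every chain, every $\epsilon>0$, and every $t\geq 1$,
$$\mathrm{err}_t(\epsilon)\ge\tfrac1{12}\,\mathbb E[B_t],\qquad \mathrm{loss}_t(\epsilon)\ge\mathbb E[W_t^\epsilon]-1 .$$

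### 3.2 Proposed Mechanism

Each state in a window forecasts the state at the end of that window. We privatize the sum of the forecasts and feed it to a filter.

**Mechanism 1.** Fix $\epsilon>0$ and $m=\lceil1/\epsilon\rceil$. Draw $e_0$ uniformly from $\{1-m,\dots,0\}$, and set $e_k=e_0+km$ and $q_{e_0}=\mathbf 1_{x_0}$. At time $e_k$, for $k\ge1$, compute
$$V_k(z)=\sum_{j=e_k-m+1}^{e_k}P_{j,e_k}(x_j,z)+\xi_k(z),\qquad q_{e_k}(z)\propto\big(q_{e_{k-1}}P_{e_{k-1},e_k}\big)(z)\,e^{8\epsilon V_k(z)},$$
where the $\xi_k(z)$ are independent Laplace variables of scale $1/(16\epsilon)$. For $e_k\le t<e_{k+1}$, output a most likely state $Y_t$ under $q_t=q_{e_k}P_{e_k,t}$.

Each time step needs only a constant number of vector-matrix products.

**Theorem 2 (Solution to Problem 2).** Mechanism 1 is $32\epsilon$-private. For every word and every $n$,
$$\sum_{t=1}^n\mathbb P(Y_t\ne x_t)\le13\sum_{t=1}^nB_t .$$
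Consequently, for every chain,
$$\sum_{t=1}^n\mathbb P(Y_t\ne X_t)\le156\sum_{t=1}^n\mathrm{err}_t(\epsilon).$$

Mechanism 1 does not constrain its outputs to form a feasible trajectory. The benchmark includes mechanisms with and without that constraint.

## 4 Information Preservation and the Entropy Threshold

This section addresses Problems 3 and 4.

### 4.1 Proposed Mechanism

When the state is very unpredictable, the mechanism should skip details that the chain will soon forget. It therefore releases only occasional past states, which we call *anchors*. An anchor need not be correct. It suffices that the anchor leads, with reasonable probability, to a state that the trajectory actually visits.

**Mechanism 2.** Fix a rate $R>0$, a number $\delta\in(0,1/30]$, an integer $\tau_0\ge\delta^{-2}\max\{1,1/R\}$, and a selection rule. Let $r=(1-10\delta)R$. Start with $u=0$, $\tau=\tau_0$, and $q_0=\mathbf 1_{x_0}$, and repeat the following round.

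1. For $u\le t<u+\tau$, output $q_t=q_uP^{t-u}$.
2. Draw $s$ uniformly from $\{u+1,\dots,u+\lceil\delta\tau\rceil\}$. With $\theta=\delta R\tau$, form the sets
$$A_j=\{z:\ P^{j-s}(z,x_j)\ge e^{-\theta-r(j-s)}\},\qquad s\le j\le u+\tau .$$
3. At time $u+\tau$, apply the selection rule to these sets with prior $q_s$. It returns an anchor $z$ or $\perp$.
4. After an anchor, set $q_{u+\tau}=\frac12q_uP^\tau+\frac12P^{u+\tau-s}(z,\cdot)$ and $\tau'=\max\{\tau_0,\lceil(1-\delta)\tau\rceil\}$. After $\perp$, set $q_{u+\tau}=q_uP^\tau$ and $\tau'=4\tau$.
5. Replace $(u,\tau)$ by $(u+\tau,\tau')$.

The probability of a sequence of draws and selections is a product over rounds, and each $x_j$ enters one factor through one set. Hence Mechanism 2 is $\epsilon$-private whenever its selection rule is $\epsilon$-private under replacement of one set.

### 4.2 Drift Analysis

A round is *valid* if it returns an anchor in $\bigcup_jA_j$, and *false* if it returns any other anchor. It is *primed* if
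$$q_s(x_s)\ge e^{-(1-4\delta)R\tau}\quad\text{and}\quad N:=\#\{j\in(u,u+\tau]:W_j^r>\theta\}\le\delta\tau .$$
Let $\mathrm{age}_t$ be the time since the start of the last valid round completed by time $t$. If there is none, let $\mathrm{age}_t=t$.

**Lemma 1 (Drift).** Mechanism 2 always satisfies $-\log q_t(x_t)\le R\,\mathrm{age}_t+W_t^r$. Suppose that in each round, given the history at its start, the event "false, or primed with outcome $\perp$" has probability at most $\delta/2000$. Then for every $n$,
$$\sum_{t=1}^n\mathbb E[\mathrm{age}_t]\le12\,n\tau_0+\frac{3000}{\delta^3R}\sum_{t=1}^n\mathbb E[W_t^r].$$

The *exponential rule* samples an outcome with weight $e^\theta$ on $\perp$ and weight $q_s(z)\exp(R\,\#\{j:z\in A_j\})$ on $z$.

**Theorem 3 (Solution to Problem 3).** Run Mechanism 2 with the exponential rule, $R=3\epsilon/2$, $\delta=1/30$, and the least admissible $\tau_0$. It is $3\epsilon$-private, and there is a universal constant $C$ such that, for every chain and every $n$,
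$$\sum_{t=1}^n\mathbb E[-\log q_t(X_t)]\le C\sum_{t=1}^n\big(\mathrm{loss}_t(\epsilon)+1+\epsilon\big).$$

### 4.3 The Entropy Threshold

The exponential rule is $2R$-private, because replacing one set can raise a candidate's weight and lower the normalizing constant at the same time. A sharp threshold requires removing this factor of two. We use the fact that the sets $A_j$ are nearly nested: an anchor that explains one state usually explains the later states too. Given $k$, call an index $j$ *absorbing* if $A_j\supseteq A_i$ for all $i\le j-k$.

**Lemma 2 (Selection at the full rate).** Fix $\epsilon,\eta>0$, $\gamma\in(0,1/10)$, and an integer $k\ge1$. There is a $T_0$ such that, for every $T\ge T_0$ and every finitely supported prior $q$, some selection rule on sets $A_1,\dots,A_T$ has the following properties.

1. It is $\epsilon$-private under replacement of one set, on all inputs.
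2. It returns a state outside $\bigcup_jA_j$ with probability at most $\eta$.
3. If $q(A_1)\ge e^{-(1-10\gamma)\epsilon T}$ and at most $\gamma^2T$ indices are not absorbing, it returns $\perp$ with probability at most $\eta$.

**Assumption 1.** $\mathcal F$ is a family of transition matrices on finite or countable state spaces. For some $p>0$, all their nonzero entries lie in $[p,1-p]$.

Let $H_n=\sup_{P\in\mathcal F,\,i}H(P^n(i,\cdot))$. This sequence is subadditive, so
$$h(\mathcal F)=\lim_{n\to\infty}H_n/n=\inf_nH_n/n$$
exists. It measures the entropy of the endpoint of a trajectory, and it can be much smaller than the entropy rate.

**Definition 3.** The family $\mathcal F$ is *trackable at level $\epsilon$* if, for every $\beta>0$, there is a $v<\infty$ with the following property. For every $P\in\mathcal F$ and every $x_0$, some $\epsilon$-private online mechanism satisfies
$$\frac1n\sum_{t=1}^n\mathbb P\big(G(Y_t,X_t)>v\big)\le\beta\qquad\text{for all }n.$$

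**Theorem 4 (Solution to Problem 4).** Under Assumption 1, $\mathcal F$ is trackable at every level $\epsilon>h(\mathcal F)$ and at no level $\epsilon<h(\mathcal F)$. If $P(i,j)>0$ implies $P(j,i)>0$ throughout $\mathcal F$, then for $\epsilon>h(\mathcal F)$ the output can also be made a feasible trajectory.

**Remark 2.** A mechanism that randomizes each state separately, given its past outputs, conveys at most $\epsilon(e^\epsilon-1)$ nats per step (Dwork, Rothblum, and Vadhan, 2010). When $h$ is small, Fano's inequality then forces $\epsilon$ to be at least of order $\sqrt h$. Both earlier online mechanisms have this form, so they cannot reach the threshold in that regime.

## 5 Examples

**Slowly changing ratings.** Take two states with switching probability $p$, where $\epsilon\le1$ and $p/\epsilon$ is small. Put $L=\epsilon^{-1}\log(\epsilon/p)$. The states at times $d$ apart differ with probability $\Theta(\min\{1,pd\})$. So $t$ is not calm if $x_t\ne x_{t-\lceil L/2\rceil}$. If no switch occurred in the last $2L$ steps, then $t$ is calm and $B_t=O(p/\epsilon)$. By Theorem 1, and Theorem 2 applied with $\epsilon/32$, the optimal long-run error rate is
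$$\Theta\big((p/\epsilon)\log(\epsilon/p)\big).$$
The online mechanism of Chen et al. has error rate $1/(1+e^\epsilon)$ however small $p$ is.

**Road networks.** Under Assumption 1, suppose the number of states reachable in $n$ steps grows subexponentially, uniformly over the family. Then $h=0$, and tracking is possible at every privacy level.

**Link graphs.** Consider simple random walks on all $d$-regular graphs, with $d\geq 3$. Each is an image of the walk on the $d$-regular tree, whose position is uniform on a sphere of radius $(1-2/d)n+o(n)$. Graphs of large girth attain the entropy of the tree. The threshold is therefore exactly $(1-2/d)\log(d-1)$.

**Browsing histories.** Let the state be the last $k$ symbols of a fixed nondegenerate i.i.d. source on a finite alphabet, with $k$ ranging over all positive integers. The threshold equals the entropy rate of the source.

**Groups.** For a finitely supported, nondeterministic random walk on a group, $h$ is the Avez entropy. It vanishes exactly when the Poisson boundary is trivial (Kaimanovich and Vershik, 1983). Such a walk is thus trackable at every privacy level if and only if its Poisson boundary is trivial.

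## 6 Conclusion

We have characterized the accuracy of online private state release for every finite Markov chain, and found the exact privacy level at which bounded tracking error becomes possible. The constants in Theorems 2 and 3 are not optimized, and we have not evaluated the mechanisms on data. Open questions include the critical case $\epsilon=h$, removal of the additive term in Theorem 3, and instance optimality among mechanisms with feasible outputs or under metric adjacency.

## A Supporting Lemmas

**Lemma 3 (One-sided maximal inequality).** Let $E$ be a finite set of integers. At most $|E|/\gamma$ integers are the right endpoint of an integer interval in which $E$ has density greater than $\gamma$. The same holds for left endpoints.

*Proof.* Choose the largest such endpoint and its interval, then repeat with the endpoints to the left of that interval. The chosen intervals are disjoint, cover all such endpoints, and have total length at most $|E|/\gamma$. ∎

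**Lemma 4 (Bounded backlog).** Under Assumption 1, for each $r_0>h(\mathcal F)$ there is a $w<\infty$ such that $\mathbb E[W_t^{r_0}]\le w$ for all $P\in\mathcal F$, $x_0$, and $t$.

*Proof.* Let $\kappa=\log(1/p)$, and choose $\ell$ with $H_\ell<r_0\ell$. The variable $\zeta_i=-\log\pi_{t-i\ell,\,t-(i-1)\ell}$ lies in $[0,\kappa\ell]$. Given the trajectory up to time $t-i\ell$, its mean is at most $H_\ell$. By Hoeffding's lemma there are $c>0$ and $\vartheta<1$, uniform over the family, such that $e^{c(\zeta_i-r_0\ell)}$ has conditional mean at most $\vartheta$. Since $\pi_{s,t}\ge\pi_{s,j}\pi_{j,t}$,
$$W_t^{r_0}\le\kappa\ell+\max_{0\le k\le t/\ell}\ \sum_{i=1}^k(\zeta_i-r_0\ell).$$
Bounding the maximum of the exponentials by their sum gives $\mathbb E[e^{cW_t^{r_0}}]\le e^{c\kappa\ell}/(1-\vartheta)$. Jensen's inequality completes the proof. ∎

## B Omitted Proofs

### B.1 Proof of Theorem 1

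Let $Y$ be the output of an $\epsilon$-private map. For $0\le s\le t$, let $\nu_s(z)=\mathbb P(X_t=z\mid Y,X_1,\dots,X_s)$. Given the first $s$ states, the likelihoods of $Y$ under any two continuations differ by a factor of at most $e^{\epsilon(t-s)}$. Bayes' rule gives
$$\frac{1-\nu_s(X_t)}{\nu_s(X_t)}\ge\Gamma_{s,t},\qquad \nu_s(X_t)\le e^{\epsilon(t-s)}\pi_{s,t}.\tag{1}$$

*Error.* Suppose $Y$ is a state, and let $p_e=\mathbb P(Y\ne X_t)$. Then $U_s=1-\nu_s(Y)$ is a nonnegative martingale with mean $p_e$, and $U_t$ is the indicator of an error. By Doob's inequality, $\max_sU_s>1/10$ with probability at most $10p_e$.

Outside that event $Y=X_t$, and (1) gives $\Gamma_{s,t}\le\frac{10}9U_s\le\frac19$ for $0\le s\le t$. Also $\Gamma_{s,t}\le\Gamma_{0,t}$ for $s<0$. Thus $t$ is calm and $B_t\le\frac{10}9U_{\max\{t-m,0\}}$. It follows that $\mathbb E[B_t]\le10p_e+\frac{10}9p_e\le12p_e$.

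*Log loss.* Suppose $Y=q$ is a distribution, and fix $v>0$. For each $z$, stop at the first $s$ with $\nu_s(z)\le e^{-v}q(z)$. Given $Y$, the probability that this occurs and $X_t=z$ is at most $e^{-v}q(z)$. Summing over $z$ shows that, with probability at least $1-e^{-v}$, we have $\nu_s(X_t)>e^{-v}q(X_t)$ for all $s$. By (1), this implies $W_t^\epsilon\le-\log q(X_t)+v$. Integrating over $v$ proves the claim. ∎

### B.2 Proof of Theorem 2

Replacing one state changes one noiseless vector $V_k-\xi_k$ by at most 2 in $\ell_1$ norm. The Laplace mechanism and post-processing give $32\epsilon$-privacy.

Fix the word and $e_0$, and let $\lambda=\epsilon m\ge1$. Since $\epsilon(m-1)<1$, every calm time $t$ satisfies
$$\pi_{s,t}\ge(1+e/9)^{-1}\ge3/4\qquad\text{for }t-m<s\le t.\tag{2}$$
Call an index $k$ calm if $e_k$ is calm or $k=0$. Call $k\ge1$ *clear* if, for each $0\le i<k$, at most one sixth of the indices $i+1,\dots,k$ are not calm. A clear index is calm.

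*Decomposing the odds.* Fix a clear $k$, and let $O_k=1/q_{e_k}(x_{e_k})-1$. Give each path $z_0=x_0,z_1,\dots,z_k$ the weight
$$\prod_{l=1}^kP_{e_{l-1},e_l}(z_{l-1},z_l)\,e^{8\epsilon V_l(z_l)}.$$
Then $O_k$ is the total weight of paths with $z_k\ne x_{e_k}$, divided by the total weight of paths with $z_k=x_{e_k}$.

Group the former by the last calm index $i$ at which $z_i=x_{e_i}$. The total weight of the initial segments ending at $x_{e_i}$ cancels, so
$$O_k\le\sum_{\text{calm }i<k}N_i/D_i.$$
Here $N_i$ is the weight of continuations from $x_{e_i}$ that disagree with the word at every calm index in $(i,k]$. Likewise, $D_i$ is the weight of continuations that agree at every such index.

*Transition probabilities.* Let $i=i_0<i_1<\dots<i_d=k$ be the calm indices in $[i,k]$. The agreeing continuations have probability $\Pi=\prod_{c=1}^d\pi_{e_{i_{c-1}},e_{i_c}}$. The disagreeing ones have probability at most $1-\pi_{e_i,e_{i_1}}$. Calmness gives
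$$1/\pi_{e_{i_{c-1}},e_{i_c}}\le1+\tfrac19e^{\lambda(i_c-i_{c-1})}\le e^{\lambda(i_c-i_{c-1})}.$$
Moreover $\Gamma_{e_i,e_{i_1}}\le B_{e_{i+1}}$. This is an equality if $i_1=i+1$, and otherwise the right side is 1. Therefore
$$(1-\pi_{e_i,e_{i_1}})/\Pi\le B_{e_{i+1}}\,e^{\lambda(k-i)}.\tag{3}$$

*Observations.* Let $\mu_l$ be the law of $z_l$ under the chain, conditioned on the continuation agreeing. It does not depend on the noise. Jensen's inequality gives
$$D_i\ge\Pi\exp\Big(8\epsilon\sum_{l=i+1}^k\langle\mu_l,V_l\rangle\Big).$$
Fix a disagreeing continuation, and consider $V_l(z_l)-\langle\mu_l,V_l\rangle$. Its noiseless part is always at most $m$. At a calm index we have $\mu_l=\mathbf 1_{x_{e_l}}$, and (2) bounds the noiseless part by $m/4-3m/4=-m/2$.

Its noise coefficients lie in $[-1,1]$, and their absolute values sum to at most 2. For $|c|\le1$,
$$\mathbb E[e^{8\epsilon c\xi}]=(1-c^2/4)^{-1}\le(4/3)^{|c|}.$$
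The noise therefore contributes a factor of at most $16/9<2$ per index. Since $k$ is clear,
$$\mathbb E\exp\Big(8\epsilon\sum_{l=i+1}^k\big(V_l(z_l)-\langle\mu_l,V_l\rangle\big)\Big)\le2^{k-i}e^{8\lambda(k-i)(\frac16-\frac5{12})}=(2e^{-2\lambda})^{k-i}.$$
Combining this with (3) and $\lambda\geq1$ yields
$$\mathbb E[O_k]\le\sum_{i<k}B_{e_{i+1}}(2/e)^{k-i}.\tag{4}$$

*Counting errors.* Suppose $t\in[e_k,e_{k+1})$ is calm and $Y_t\ne x_t$. Then $\frac12\ge q_t(x_t)\ge\frac34q_{e_k}(x_{e_k})$ by (2). Hence $k\ge1$ and $O_k\ge1/2$.

Let $\Sigma=\sum_{k\ge1:\,e_k\le n}B_{e_k}$. By Lemma 3, at most $6\Sigma$ of these indices are not clear. By (4), Markov's inequality, and $\sum_{d\ge1}(2/e)^d<3$, the expected number of clear indices with $O_k\ge1/2$ is at most $6\Sigma$. The number of times that are not calm is at most $\sum_{t\le n}B_t$.

The expected number of errors is thus at most $\sum_{t\le n}B_t+12m\Sigma$. The average of $m\Sigma$ over $e_0$ is $\sum_{t\le n}B_t$, which proves the first bound. Theorem 1 gives the second. ∎

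### B.3 Proof of Lemma 1

*The forecast.* Consider a round starting at time $u$, and put $a=\mathrm{age}_u$. We claim that, for $u\le t<u+\tau$,
$$-\log q_t(x_t)\le(1-8\delta)Ra+r(t-u)+W_t^r.\tag{5}$$
Suppose the last valid round had parameters $s_*,\theta_*$ and returned $z\in A_j$. Passing through $x_j$ gives
$$P^{t-s_*}(z,x_t)\ge e^{-\theta_*-r(j-s_*)}\,\pi_{j,t}\ge e^{-\theta_*-r(t-s_*)-W_t^r}.$$
We have $\theta_*\le\delta Ra$ and $t-s_*\le a+t-u$. The distribution $P^{t-s_*}(z,\cdot)$ has weight at least $2^{-a/\tau_0}\ge e^{-\delta Ra}$ in the mixture $q_t$. These facts prove (5). If no round was valid, use the component $P^t(x_0,\cdot)$ instead. The first assertion of the lemma follows from (5).

*Ready rounds.* Call a round *ready* if $(1-\delta)a\le\tau$. If it is ready and $W_s^r\le\theta$, then (5) and $s-u\le2\delta\tau$ give
$$-\log q_s(x_s)\le(1-7\delta+2\delta+\delta)R\tau=(1-4\delta)R\tau.$$
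Given the word, a ready round therefore fails to be primed with probability at most
$$\frac N{\delta\tau}\le\frac1{\delta^2R\tau^2}\sum_{u<j\le u+\tau}W_j^r.\tag{6}$$
Indeed, if $N>\delta\tau$ the bound exceeds 1. Otherwise it bounds the probability that the uniformly drawn $s$ has $W_s^r>\theta$.

*The potential.* Let $\Phi=\tau$ for a ready round and $\Phi=10a-5\tau$ otherwise. In a ready round $a\le1.1\tau$. In any other round $\Phi\ge5a\ge5\tau$. In both cases $\tau\le\Phi$, and $\mathrm{age}_t\le3\Phi$ throughout the round.

Call a round *bad* if it is false, or if it is ready and returns $\perp$. The next round's potential $\Phi'$ satisfies the following.

- After a valid round, the next round is ready, and $\Phi'\le\max\{\tau_0,\tau-\delta\tau/2\}$.
- After $\perp$ in a round that is not ready, $\Phi'$ equals $4\tau$ or $\Phi-5\tau$. Both are at most $\Phi-\tau$.
- After a bad round, $\Phi'\le10(a+\tau)\le\Phi+20\tau$.

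A round that is not bad thus has $\Phi'\le\max\{\tau_0,\Phi-\delta\tau/2\}$. If this maximum is $\tau_0$, then $\Phi'\le\Phi\le2\tau_0$. Squaring in each case gives
$$\Phi'^2-\Phi^2\le-\tfrac34\delta\tau(\Phi-2\tau_0)+441\,\tau\Phi\,\mathbf 1[\text{bad}].$$
Take expectations given the history. The hypothesis and (6) yield
$$\mathbb E[\Phi'^2-\Phi^2]\le-\tfrac12\delta\tau\Phi+\tfrac32\delta\tau\tau_0+\frac{441}{\delta^2R}\,\mathbb E\sum_{u<j\le u+\tau}W_j^r .$$

*Summation.* Whether a round ends by time $n$ is known at its start, so we may sum over those rounds. Let $\Phi_*\ge\tau_0$ be the potential of the next round. Multiplying by $2/\delta\geq1$ gives
$$\mathbb E\Big[\Phi_*^2-\tau_0^2+\sum_{\text{completed rounds}}\tau\Phi\Big]\le3n\tau_0+\frac{882}{\delta^3R}\sum_{t\le n}\mathbb E[W_t^r].$$
The unfinished round covers at most $\min\{n,\Phi_*\}$ of the times $1,\dots,n$, and $\min\{n,\Phi_*\}\Phi_*\le n\tau_0+\Phi_*^2-\tau_0^2$. The bound $\mathrm{age}_t\le3\Phi$ completes the proof. ∎

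### B.4 Proof of Theorem 3

Replacing one set changes each weight by a factor of at most $e^R$. The rule is therefore private at level $2R=3\epsilon$.

False anchors have total weight at most 1, so they occur with probability at most $e^{-\theta}$. For $j\ge s$, we have $x_s\in A_j$ whenever $W_j^r\le\theta$. In a primed round $x_s$ thus lies in at least $(1-2\delta)\tau$ sets and has weight at least $e^{2\theta}$. Then $\perp$ has probability at most $e^{-\theta}$.

Since $\theta\ge30$, Lemma 1 applies. Here $r=\epsilon$ and $R\tau_0=O(1+\epsilon)$, so the total expected loss is $O\big(\sum_{t\le n}(\mathbb E[W_t^\epsilon]+1+\epsilon)\big)$. Theorem 1 finishes the proof. ∎

### B.5 Proof of Lemma 2

The rule combines many trials with different starting indices. Each trial has bounded total weight, and that weight is sensitive mainly to the sets near its start. A single set then has little effect on the normalizing constant.

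*Construction.* Let $\alpha=\epsilon/(1+3\gamma)$ and $\omega=(1-4\gamma)\alpha\ge(1-7\gamma)\epsilon$. Consider an integer $0\le b\le(1-\gamma)T$, a real number $y\le\omega(T-b)$, and a state $z$ with $q(z)>0$. For this triple, an index $j>b$ is a *hit* if
$$z\in A_j\quad\text{and}\quad q(A_j)\le e^{-y+\omega(j-b)},$$
and a *miss* otherwise. For $0\le L\le T-b$, let $M_L$ count the misses in $(b,b+L]$. Define
$$\psi=\max_L(M_L-2\gamma L)+\gamma\max_L(M_L-\gamma L),$$
$$F_b(z)=q(z)\sup_ye^{y-\alpha\psi},\qquad \Lambda=\sum_{b,z}F_b(z).$$
The rule returns $z$ with probability $\sum_bF_b(z)/(D+\Lambda)$ and $\perp$ with probability $D/(D+\Lambda)$. The constant $D\ge1$ is chosen below and depends only on $\epsilon$ and $\gamma$.

*Each trial has bounded weight.* Let $g$ be the number of misses before the first hit, with $g=T-b$ if there is no hit. Then $\psi\ge(1-2\gamma)g$, so $(1-\gamma)\alpha\psi\ge(\omega+\gamma\alpha)g$. If the first hit is $j=b+g+1$, then
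$$q(z)e^{y-(1-\gamma)\alpha\psi}\le e^{\omega-\gamma\alpha g}\,\frac{q(z)\mathbf 1[z\in A_j]}{q(A_j)}.$$
If there is no hit, the left side is at most $q(z)e^{-\gamma\alpha(T-b)}$. Summing these bounds over $g$ and $z$ shows that, for every $b$ and every input,
$$\sum_zq(z)\sup_ye^{y-(1-\gamma)\alpha\psi}\le C_1:=1+\frac{e^\omega}{1-e^{-\gamma\alpha}}.\tag{7}$$

*Property 1.* Replace $A_j$, and use primes for the new quantities. For each triple only the status of $j$ can change. Hence $|\psi'-\psi|\le1+\gamma$, and each $F_b(z)$ changes by a factor of at most $e^{(1+\gamma)\alpha}$.

Call a triple *exposed* if the first maximum in $\psi$ increases. In that case $b<j$, and $M_L'>2\gamma L$ for some $L\ge j-b$. Then $M_L-\gamma L\ge\gamma(j-b)-1$, and so $\psi\ge\gamma^2(j-b)-1$. By (7),
$$\sum_{b,z}q(z)\sup_{y:\ (b,y,z)\text{ exposed}}e^{y-\alpha\psi}\le C_2:=C_1\sum_{d\ge0}e^{-\gamma\alpha(\gamma^2d-1)}.$$
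Every other triple has $\psi'\le\psi+\gamma$. Therefore $\Lambda'\ge e^{-\gamma\alpha}(\Lambda-C_2)$.

Set $D=C_2/(1-e^{-\gamma\alpha})$. Then
$$D+\Lambda'\ge e^{-\gamma\alpha}(D+\Lambda-C_2)\ge e^{-2\gamma\alpha}(D+\Lambda).$$
The same holds with the two inputs exchanged. Each output probability thus changes by a factor of at most $e^{(1+3\gamma)\alpha}=e^\epsilon$.

*Property 2.* A state outside all the sets has no hits, so $F_b(z)\le q(z)e^{-\gamma^2\alpha T}$. Such states have total probability at most $(T+1)e^{-\gamma^2\alpha T}$, which is at most $\eta$ for large $T$.

*Property 3.* Let $\bar A_j=A_1\cup\dots\cup A_j$ and $f(j)=\omega j-\log q(\bar A_j)$. Then
$$f(j+1)\le f(j)+\omega,\qquad f(T)\ge\omega T,\qquad f(1)\le\omega+(1-3\gamma)\omega T .$$
For each level $v\in[f(1),(1-\gamma)\omega T]$, let $b$ be the last index with $f(b)\le v$. Then $f(b)>v-\omega$, so these levels produce at least $2\gamma T-1$ distinct indices $b$. Each satisfies $f(b)\le(1-\gamma)\omega T$, and $f(j)>f(b)$ for all $j>b$.

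Discard $b$ if the non-absorbing indices have density greater than $\gamma$ in some interval $(b,b+L]$. By Lemma 3, at least $\gamma T-1$ indices remain.

Fix a remaining $b$, and take $y=-\log q(\bar A_b)$. The bound on $f(b)$ shows that $b$ and $y$ are admissible. For $j>b$, the inequality $f(j)>f(b)$ gives
$$q(A_j)\le q(\bar A_j)\le e^{-y+\omega(j-b)}.$$
For $z\in\bar A_b$, every absorbing $j\ge b+k$ is therefore a hit. Hence $M_L\le k+\gamma L$ and $\psi\le2k$, so $\sum_zF_b(z)\ge e^{-2\alpha k}$.

It follows that $\Lambda\ge(\gamma T-1)e^{-2\alpha k}$. Thus $D/(D+\Lambda)\le\eta$ for large $T$. ∎

### B.6 Proof of Theorem 4

Write $h=h(\mathcal F)$ and $\kappa=\log(1/p)$.

*Tracking for $\epsilon>h$.* Choose $\gamma$ and $\delta$ so small that $R=(1-10\gamma)\epsilon$ satisfies $r=(1-10\delta)R>h$. Fix $r_0\in(h,r)$, and take $w$ from Lemma 4. Given $\beta\in(0,1)$, set
$$k=\Big\lceil\frac{4000\,w}{\delta\gamma^2(r-r_0)}\Big\rceil+1,\qquad \eta=\min\{\delta/8000,\ \beta^2/54\}.$$
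Choose an admissible $\tau_0\ge\max\{2T_0,\ 3000w/(\delta^3R)\}$, and run Mechanism 2 with the rule of Lemma 2. This mechanism is $\epsilon$-private, and none of these parameters depends on $P$ or $x_0$.

We verify the hypothesis of Lemma 1. A round has $T\ge(1-\delta)\tau$ sets, the first of which is $\{x_s\}$. If the round is primed, this set has prior mass at least $e^{-RT}$, as Lemma 2 requires. Next, suppose a time $j$ satisfies
$$\max_{s\le i\le j}\big[-\log\pi_{i,j}-r_0(j-i)\big]\le(r-r_0)k.\tag{8}$$
Then $\pi_{i,j}\ge e^{-r(j-i)}$ for $s\le i\le j-k$. This implies $A_i\subseteq A_j$, so $j$ is absorbing.

Given the history up to time $s$, the left side of (8) has mean at most $w$, by Lemma 4 and the Markov property. Two applications of Markov's inequality show that more than $\gamma^2T$ indices fail to be absorbing with probability at most $\delta/4000$. The event in Lemma 1 thus has probability at most $2\eta+\delta/4000\le\delta/2000$. Since $W_t^r\le W_t^{r_0}$, that lemma gives
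$$\sum_{t\le n}\mathbb E[\mathrm{age}_t]\le13n\tau_0.$$

Let $Z_t$ be the latest anchor, or $x_0$ if there is none, and let $\bar a=26\tau_0/\beta$. Unless the latest anchor is false, $X_t$ is reachable from $Z_t$ in at most $\mathrm{age}_t$ steps. The expected fraction of times with $\mathrm{age}_t>\bar a$ is at most $\beta/2$.

If $\mathrm{age}_t\le\bar a$ and the latest anchor is false, then a false round ended in $(t-\bar a,t]$. In expectation, at most $\eta n/\tau_0$ false rounds end by time $n$. Such times therefore have expected fraction at most $27\eta/\beta\le\beta/2$. Hence $Y_t=Z_t$ satisfies Definition 3 with $v=\kappa\bar a$.

*Feasible outputs.* Suppose every edge can be reversed, and let $d$ be the unweighted graph metric. Draw $t_0$ uniformly from $\{1,\dots,L\}$, and let $t_i=t_0+iL$. The output $Y$ starts at $x_0$ and follows arbitrary edges until time $t_0$. During $(t_i,t_{i+1}]$ it moves along a $d$-shortest path toward $Z_{t_i}$. If it arrives early, it goes back and forth along one edge. This is post-processing, so privacy is unchanged.

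Call block $i$ *good* if $d(Z_{t_i},X_{t_i})\le pL/8$ and $d(X_{t_i},X_{t_{i+1}})\le L-pL/2$. Each pair of steps of $X$ returns to its starting point with conditional probability at least $p$. For $L$ large in terms of $p$, $\beta$, and $\bar a$, the second condition fails with probability at most $\beta$, and $pL/8\ge\bar a$. Averaging over $t_0$, the expected number of blocks that start by time $n$ and are not good is at most $2\beta n/L$.

Let $d_i=d(Y_{t_i},X_{t_i})$. Always $d_0\le2L$ and $d_{i+1}\le d_i+2L$. In a good block,
$$d_{i+1}\le\max\{1,\ d_i+pL/8-L\}+pL/8+L-pL/2\le\max\{L,\ d_i-pL/4\}.$$
The quantity $\max\{d_i-2L,0\}$ thus increases only in blocks that are not good, and by at most $2L$ each time. It decreases by at least $pL/4$ in each good block with $d_i>3L$. So the number of blocks with $d_i>3L$ is at most $1+8/p$ times the number that are not good.

Hence $G(Y_t,X_t)\le5\kappa L$ outside an expected fraction $2(1+8/p)\beta$ of the times. Since $\beta$ was arbitrary, the claim follows.

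*Impossibility for $\epsilon<h$.* Fix $v$. Every edge has weight at least $p$, and every state has at most $1/p$ successors. Each ball $\{z:G(y,z)\le v\}$ therefore has at most $K=K(v,p)$ elements.

Given any $\epsilon$-private online mechanism, let $q$ be the equal mixture of $P^t(x_0,\cdot)$ and the uniform distribution on the ball around $Y_t$. Theorem 1, whose proof also applies to countable $\mathcal S$, gives
$$\log(2K)+\kappa t\,\mathbb P\big(G(Y_t,X_t)>v\big)\ge\mathbb E[-\log q(X_t)]\ge H(X_t)-\epsilon t-1 .$$

For each $n$, choose $P\in\mathcal F$ and $x_0$ with $H(X_n)\ge hn-1$. Then $H(X_t)\ge hn-1-\kappa(n-t)$. Let $c=(h-\epsilon)/(2\kappa)\in(0,1/2)$. For $(1-c)n\le t\le n$ we obtain
$$\mathbb P\big(G(Y_t,X_t)>v\big)\ge c-\frac{2+\log(2K)}{\kappa n}.$$
The average over $t\le n$ is at least $c^2-o(1)$ as $n\to\infty$, for every $v$. Definition 3 therefore fails for every $\beta<c^2$. ∎
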